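# An Information-Theoretic Analysis of Location-Scale Dirichlet Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dirichlet process mixture of Gaussians with a normal-inverse-Wishart base measure is a standard Bayesian density estimator. The best known bound on its convergence rate is polynomially slower than the minimax rate, and it has been open whether the prior or the analysis is responsible. We show that it is the prior. For $\beta$-smooth densities in $d$ dimensions, the worst-case rate is $n^{-\beta/(2\beta+d+2)}$ up to logarithmic factors. By treating mixture components as tasks in meta-learning, we also characterize the model's log-loss, up to logarithmic factors, at every bounded density with finite variance. No prior on the mixture weights removes the excess loss. Learning two scalar parameters of the base measure does.

## 1 Introduction

Dirichlet process mixtures of Gaussians come in two forms. In a *location* mixture, all components share one covariance matrix. In a *location-scale* mixture, each component draws its own, usually from an inverse-Wishart distribution (Ferguson, 1983; Escobar & West, 1995; Müller et al., 1996). The second form is commonly preferred in practice, but it has the weaker guarantees. Up to logarithms, location mixtures attain the minimax rate $n^{-\beta/(2\beta+d)}$ (Shen et al., 2013). The known bound for inverse-Wishart location-scale mixtures is $n^{-\beta/(2\beta+d+2)}$ (Canale & De Blasi, 2017). For lack of a lower bound, it has been unclear whether the difference is real (see Naulet & Rousseau, 2017).

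We approach this question through an idea of Jeon et al. (2024). In their study of in-context learning, they split Bayesian log-loss into a cost for shared parameters, paid once, and a cost for task parameters, paid per task. They then bound these costs from both sides with rate-distortion functions. We regard each mixture component as a task and the parameters of the base measure as meta parameters. With a fixed base measure, a component of width $s$ costs about $s^{-2}$ nats, even when many components of that width have already been found. With a learned base measure, it costs $O(\ln n)$ nats.

This view leads to three results.

1. Theorem 4.3 gives upper and lower bounds on the error at each individual density. They match up to logarithms.
2. Theorem 4.5 and Corollary 4.6 show that the slow rate is real. The lower bound on log-loss holds for every prior on the weights and means.
3. With gamma priors on two parameters of the base measure, the model attains the minimax rate up to logarithms. At every bounded density with finite variance, it also competes with every Dirichlet process mixture of Gaussians (Corollary 4.4).

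Section 3 develops tools for a general prior, and Section 4 applies them to mixtures. The longer proofs are in the appendices.

## 2 Related Works

**Gaussian Mixture Priors.** Nearly minimax rates for mixtures with a common scale are due to Ghosal & van der Vaart (2007), Kruijer et al. (2010) and Shen et al. (2013). We use their method of correcting the bias of Gaussian smoothing, and the moment matching of Ghosal & van der Vaart (2001). Canale & De Blasi (2017) treat independently drawn covariances. When widths below $s$ have prior probability about $\exp(-s^{-\kappa})$, they obtain the exponent $\beta/(2\beta+d+\kappa)$. The inverse-Wishart distribution has $\kappa=2$. The upper exponent in Corollary 4.6(i) is therefore theirs.

Naulet & Rousseau (2017) meet the same gap in regression and note the absence of a lower bound. They obtain better rates with a hybrid prior in which components share scales, an approach developed further by Berenfeld et al. (2024). Hyperpriors on the base measure are established practice (Richardson & Green, 1997; Görür & Rasmussen, 2010). To our knowledge, the matching lower bound, the characterization at each density, and the optimality of this hierarchical prior are new.

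**Information and Posterior Lower Bounds.** Our upper bound is a resolvability bound (Barron, 1998), split between levels of the hierarchy as in Jeon et al. (2024). Their main bounds average over a correctly specified prior. Our true density is fixed, so the lower bound needs different tools. We use the square-root martingale of Walker (2004) and the prior-mass argument of Castillo (2008). An analogous phenomenon is known for squared exponential Gaussian processes, which converge slowly unless their bandwidth is learned (van der Vaart & van Zanten, 2009, 2011).

## 3 Learning a Density

Let $X_1,X_2,\ldots$ be iid with density $f$ on $\mathbb R^d$, and let $H_t=(X_1,\ldots,X_t)$. Throughout, $f$ is bounded and has a finite second moment. The learner has a prior $\Pi$ on a positive density $p$.

We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$, $\rho(f,g)=\int\sqrt{fg}$ and $g(S)=\int_Sg$. For densities,
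$$h^2=2-2\rho,\qquad h^2(f,g)\le\|f-g\|_1\le2h(f,g).$$

The constants $c,C>0$ may change from line to line. They may depend on $d$, on fixed parameters of the prior and the smoothness class, and on bounds for $\sup f$ and its second moment. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln n$.

### 3.1 Bayesian Error

After observing $H_t$, the learner predicts with the posterior mean $\hat p_t$. Its average log-loss is
$$\frac1n\sum_{t=0}^{n-1}\mathbb E[-\ln\hat p_t(X_{t+1})]=\underbrace{\mathbb E[-\ln f(X_1)]}_{\text{irreducible error}}+\underbrace{\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathbf d_{\rm KL}(f\|\hat p_t)}_{\text{estimation error }\mathcal L_n}.$$
For an event $E$ in the parameter space, define
$$Z_n(E)=\int_E\prod_{t=1}^n\frac{p(X_t)}{f(X_t)}\,d\Pi,$$
and let $Z_n$ be its value on the whole space. Then $\Pi(E|H_n)=Z_n(E)/Z_n$ and $\mathbb EZ_n(E)\le\Pi(E)$. The chain rule gives
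$$n\mathcal L_n=\mathbb E[-\ln Z_n].\tag{1}$$

### 3.2 Limits on Bayesian Error

The error is large if nearly all prior mass lies in a small number of convex sets that are far from $f$.

**Lemma 3.1 (covering bound).** *Suppose that on $E$, the density $p$ belongs to one of $N$ sets of densities. Suppose that each set is closed under mixtures and that its members satisfy $h^2(f,\cdot)\ge\delta$. Then $\mathbb E\sqrt{Z_n(E)}\le Ne^{-n\delta/2}$, and*
$$n\mathcal L_n\ge-2\ln\left(Ne^{-n\delta/2}+\sqrt{\Pi(E^c)}\right).$$

*Proof.* Let $E_i$ be the event that $p$ is in the $i$th set, and discard null events. The posterior mean $\bar p$ given $H_t$ and $E_i$ belongs to that set. Hence
$$\mathbb E\left[\sqrt{Z_{t+1}(E_i)/Z_t(E_i)}\,\Big|\,H_t\right]=\rho(f,\bar p)\le e^{-\delta/2}.$$
Iterating and using subadditivity of the square root proves the first claim. Next,
$$n\mathcal L_n\overset{(a)}\ge-2\ln\mathbb E\sqrt{Z_n}\overset{(b)}\ge-2\ln\left(\mathbb E\sqrt{Z_n(E)}+\sqrt{\Pi(E^c)}\right),$$
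where $(a)$ uses (1) and Jensen's inequality, and $(b)$ uses subadditivity and $\mathbb EZ_n(E^c)\le\Pi(E^c)$. ∎

The cumulative error also limits which events the posterior can reach.

**Lemma 3.2 (posterior budget).** *Let $T_n/(1+n\mathcal L_n)\to\infty$. If $\mathbb E\sqrt{Z_n(E_n)}\le e^{-T_n}$, then $\Pi(E_n|H_n)\to0$ in probability. In particular, this holds if $\Pi(E_n)\le e^{-2T_n}$.*

*Proof.* By (1), $\mathbb E(-\ln Z_n)_+\le n\mathcal L_n+\mathbb EZ_n\le n\mathcal L_n+1$. By Markov's inequality, both $Z_n\ge e^{-T_n}$ and $Z_n(E_n)\le e^{-3T_n/2}$ hold with probability tending to one. ∎

## 4 Mixtures as Meta-Learning

### 4.1 The Mixture Prior

Let $\phi_\theta$ be the Gaussian density with parameters $\theta=(\mu,\Sigma)$, and let $\phi=\phi_{(0,I)}$. A Dirichlet process mixture with fixed concentration $\alpha>0$ has the form (Sethuraman, 1994)
$$p=\sum_{j\ge1}w_j\phi_{\theta_j},\qquad w_j=V_j\prod_{i<j}(1-V_i),\qquad V_j\overset{\rm iid}\sim{\rm Beta}(1,\alpha).\tag{2}$$

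Given meta parameters $\psi=(\psi_1,\psi_2)\in(0,\infty)^2$, the atoms $\theta_j$ are iid from a base measure $G_\psi$. The weights are independent of the atoms and $\psi$. Under $G_\psi$, the covariance is inverse-Wishart with $\nu>d-1$ degrees of freedom and scale matrix $\psi_1I$. We allow either of the usual laws for the mean:

- *Conjugate:* $\mu|\Sigma\sim\mathcal N(0,\Sigma/\psi_2)$. In this case let $q(\theta)=\mu^\top\Sigma^{-1}\mu$.
- *Independent:* $\mu|\Sigma\sim\mathcal N(0,I/\psi_2)$. In this case let $q(\theta)=|\mu|^2$.

In both cases, for constants $C_0,\gamma>0$, the density of $G_\psi$ is
$$C_0\,\psi_1^{\nu d/2}\psi_2^{d/2}(\det\Sigma)^{-\gamma}\exp\left(-\frac{\psi_1\operatorname{tr}\Sigma^{-1}+\psi_2q(\theta)}2\right).\tag{3}$$
Define $\operatorname{cost}(\theta)=\operatorname{tr}\Sigma^{-1}+q(\theta)$. Comparing (3) at $\psi$ and at $\psi/2$ gives
$$\int e^{a\operatorname{cost}(\theta)}\,dG_\psi\le2^{(\nu+1)d/2},\qquad a=\min(\psi_1,\psi_2)/4.\tag{4}$$

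The **fixed prior** takes $\psi$ to be a constant. The **hierarchical prior** gives $\psi_1$ and $\psi_2$ independent gamma distributions. Neither prior depends on $n$.

### 4.2 Rate-Distortion Characterization

We first separate the cost of shared parameters from the cost of individual components.

**Lemma 4.1 (error decomposition).** *Let $g$ be a density and $\zeta>0$. Suppose that $p\ge\zeta g$ pointwise whenever $\psi\in\Psi$, $w\in W$ and $\theta_j\in U_j$ for all $j\le K$. Then*
$$n\mathcal L_n\le\underbrace{\ln\frac1{\Pi(\psi\in\Psi)\Pi(w\in W)}}_{\text{meta estimation}}+\underbrace{\sum_{j=1}^K\sup_{\psi\in\Psi}\ln\frac1{G_\psi(U_j)}}_{\text{intra-task estimation}}+\underbrace{n\,\mathbf d_{\rm KL}(f\|g)+n\ln\frac1\zeta}_{\text{distortion}}.$$

*Proof.* Let $E$ be the stated event. Then $Z_n\ge\Pi(E)\zeta^n\prod_tg(X_t)/f(X_t)$. Conditional independence gives
$$\Pi(E)\ge\Pi(\psi\in\Psi)\,\Pi(w\in W)\prod_j\inf_{\psi\in\Psi}G_\psi(U_j).$$
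Apply (1). ∎

The two priors differ in the intra-task term. This suggests two ways to measure the rate of a finite mixture.

**Definition 4.2 (rate-distortion tradeoffs).** With infima over all finite Gaussian mixture densities $g=\sum_{j=1}^Kv_j\phi_{\theta_j}$, let
$$R_n^{\rm fix}(f)=\inf_g\Big\{K+\sum_{j=1}^K\operatorname{cost}(\theta_j)+nh^2(f,g)\Big\},\qquad R_n^{\rm meta}(f)=\inf_g\big\{K+nh^2(f,g)\big\}.$$
In each case, the *rate* of $g$ is the objective without the term $nh^2(f,g)$.

Both quantities lie in $[1,\,1+d+2n]$. They determine the error at each $f$.

**Theorem 4.3 (Main Result).** *Let $R_n=R_n^{\rm fix}(f)$ for the fixed prior, and $R_n=R_n^{\rm meta}(f)$ for the hierarchical prior. For all large $n$,*
$$\frac{cR_n}{\ln n}-C\ln n\ \le\ n\mathcal L_n\ \le\ CR_n\ln n.$$
*Moreover,*
$$\Pi\left(h^2(f,p)>\frac{CR_n\ln^3n}{n}\,\Big|\,H_n\right)\to0\quad\text{in probability}.$$
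*The lower bound with $R_n^{\rm meta}(f)$ holds for every prior of the form (2), with constants that do not depend on the joint law of the atoms.*

The proof is in Appendix A. Combining the last statement with the upper bound gives the following comparison.

**Corollary 4.4 (optimality at every density).** *Let $\mathcal L_n'$ be the error of any prior of the form (2). Its atoms may be dependent, and their law may depend on $f$ and $n$. For all large $n$, the hierarchical prior satisfies*
$$\mathcal L_n\le C\ln^2n\left(\mathcal L_n'+\frac{\ln n}{n}\right).$$

The competitors include Dirichlet process location mixtures with any prior on the common covariance.

### 4.3 Smooth Densities

Fix $\beta>0$ and $B>1$, and let $k$ be the largest integer strictly below $\beta$. Let $\|u\|_{C^\beta}$ be the maximum of the sup norms of the derivatives of orders $0,\ldots,k$ and the $(\beta-k)$-Hölder seminorms of those of order $k$. Define
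$$\mathcal F_\beta=\{\text{densities }f=\phi u:\ \|u\|_{C^\beta}\le B,\ u\ge1/B\}.$$
These densities are positive and have Gaussian tails. Lower bounds for this class extend to every larger class. Since it contains the usual bump perturbations, the classical minimax lower bound $n^{-\beta/(2\beta+d)}$ in Hellinger distance applies (see Yang & Barron, 1999).

Our lower bound covers more than Dirichlet processes. Say that a prior on $p=\sum_jw_j\phi_{(\mu_j,\Sigma_j)}$ has **scale exponent** $\kappa>0$ if, given the weights, the $\Sigma_j$ are independent and
$$\Pi\big(\lambda_{\min}(\Sigma_j)<s^2\,\big|\,w\big)\le C\exp(-as^{-\kappa})\qquad\text{for all }j\text{ and }s>0,\tag{5}$$
for some $a>0$. The laws of the weights and means are otherwise arbitrary.

**Theorem 4.5 (independent scales lower bound).** *There is a density $f\in\mathcal F_\beta$ with the following property. For every $\kappa>0$ and every prior with scale exponent $\kappa$,*
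$$\mathcal L_n=\tilde\Omega(\epsilon_n^2),\qquad\epsilon_n=n^{-\beta/(2\beta+d+\kappa)}.$$
*If the prior also satisfies $\mathcal L_n=\tilde O(\epsilon_n^2)$ at $f$, then for some $C$,*
$$\Pi\big(\|p-f\|_1\le\epsilon_n/\ln^Cn\,\big|\,H_n\big)\to0\quad\text{in probability}.$$

The density does not vary with $n$, and the bound holds at all large $n$. Appendix B proves the theorem for almost every draw from a random series. It yields the exact exponent of the standard model.

**Corollary 4.6 (exact rates).**

*(i) Under the fixed prior, every $f\in\mathcal F_\beta$ has $\mathcal L_n=\tilde O(n^{-2\beta/(2\beta+d+2)})$, and the posterior contracts at rate $\tilde O(n^{-\beta/(2\beta+d+2)})$ in Hellinger and $L^1$ distance. For some $f\in\mathcal F_\beta$, these rates are sharp up to logarithmic factors.*

*(ii) Under the hierarchical prior, for every $\beta>0$ and $f\in\mathcal F_\beta$, we have $\mathcal L_n=\tilde O(n^{-2\beta/(2\beta+d)})$, and the posterior contracts at rate $\tilde O(n^{-\beta/(2\beta+d)})$.*

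*Proof.* For small $\tau\ge1/n$, Lemma B.2 gives
$$R_n^{\rm fix}(f)=\tilde O(\tau^{-d-2}+n\tau^{2\beta}),\qquad R_n^{\rm meta}(f)=\tilde O(\tau^{-d}+n\tau^{2\beta}).$$
Balance the terms and apply Theorem 4.3 to obtain the upper bounds. Since $\operatorname{cost}(\theta)\ge1/\lambda_{\min}(\Sigma)$, inequality (4) shows that the fixed prior has scale exponent $2$. Both conclusions of Theorem 4.5 then apply. ∎

### 4.4 A Density with an Edge

Theorem 4.3 also applies to densities that are not smooth, where the two priors can differ greatly. Appendix C proves the following example.

**Theorem 4.7 (half-normal error).** *Let $d=1$ and $f(x)=2\phi(x)\mathbf 1\{x>0\}$. The fixed prior has $\mathcal L_n=\tilde\Theta(n^{-1/3})$. The hierarchical prior has $\mathcal L_n=\tilde O(n^{-1})$.*

### 4.5 Discussion of Results

Resolving a typical smooth density at width $\tau$ takes about $\tau^{-d}$ narrow components. Each describes only logarithmically many nats of information, but the fixed prior charges about $\tau^{-2}$ nats for it. This accounts for the extra $2$ in the exponent. For twice differentiable densities on the line, the rate is $n^{-2/7}$ in place of $n^{-2/5}$.

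The log-loss lower bound applies to Pitman–Yor weights, to finite mixtures with a random number of components, and to hyperpriors on $\alpha$ or on the law of the means. None of these removes the loss while the covariances are drawn independently from a fixed inverse-Wishart distribution. Averaging over the posterior does not remove it either, since $\mathcal L_n$ is the time-averaged risk of the posterior mean.

Jeon et al. (2024, Appendix C) show that a misspecified prior on meta parameters incurs a cost that is paid once. Here the unsuitable distribution is the law of the tasks, so its cost grows with the number of components.

## 5 Conclusion

The slow rate of the standard location-scale Dirichlet process mixture is a property of the prior. It arises because components cannot share what they learn about scale, and it disappears when the base measure is learned. Our bounds determine the polynomial rates but leave the logarithmic factors open. We have not treated the heavy-tailed regression setting of Naulet & Rousseau (2017).

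## A Rate-Distortion Characterization

For $M\ge16$, let
$$\Theta(M)=\{\theta:\ |\mu|\le M,\ M^{-1}I\preceq\Sigma\preceq MI\}.$$
Let $\mathbb B_D$ be the centered ball of radius $D$. A slab of half-width $\ell$ is a set $\{x:|v^\top x-y|\le\ell\}$ with $|v|=1$.

**Lemma A.1 (regular and irregular atoms).**

*(i) For $\eta\le1$, the mixtures of at most $K$ atoms from $\Theta(M)$ with total weight at most one have an $\eta$-net in $L^1$ of size $(KM/\eta)^{CK}$.*

*(ii) If $\theta\notin\Theta(M)$ and $D\le M^{1/4}$, there is a slab $S_\theta$ of half-width $M^{-1/4}$ with $\phi_\theta(\mathbb B_D\setminus S_\theta)\le M^{-1/4}$. If $\Sigma\succeq M^{-1}I$, the slab can be replaced by the empty set.*

*Proof.* (i) The set $\Theta(M)$ is convex, has fixed dimension, and has diameter at most $CM$. On it, the Gaussian score has expected norm at most $CM$. Thus $\theta\mapsto\phi_\theta$ is $CM$-Lipschitz into $L^1$. Round the atoms to precision $\eta/(2CM)$, and round the weights down to multiples of $\eta/(2K)$.

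(ii) If an eigenvalue is below $1/M$, Chebyshev's inequality along its eigenvector gives a slab whose complement has mass at most $M^{-1/2}$. If an eigenvalue exceeds $M$, projecting on its eigenvector gives $\phi_\theta(\mathbb B_D)\le2D/\sqrt{2\pi M}\le M^{-1/4}$. Otherwise $|\mu|>M$ and $\Sigma\preceq MI$. Chebyshev's inequality along $\mu$ then gives $\phi_\theta(\mathbb B_D)\le M/(M-D)^2\le M^{-1/4}$. ∎

In the rest of this appendix, $n$ is large and
$$M=n^{8d+16},\qquad D=n^2,\qquad\theta_*=(0,nI).$$
We call an atom *regular* if it lies in $\Theta(M)$.

**Lemma A.2 (convex cover).** *Let $1\le K\le n^2$.*

*(i) The Gaussian mixtures whose first $K$ weights sum to at least $1-n^{-4}$ are covered by $n^{CK}$ sets of densities. Each set is closed under mixtures, and $h^2(f,\cdot)$ varies by at most $1/n$ on it.*

*(ii) Replacing every irregular atom of a $K$-component mixture by $\theta_*$ increases $h^2(f,\cdot)$ by at most $1/n$.*

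*Proof.* Round normals and offsets to precision $1/M$. This gives $n^C$ slabs of half-width $2M^{-1/4}$ such that every $S_\theta\cap\mathbb B_D$ lies in one of them. If $S$ is the union of $\mathbb B_D^c$ and at most $K$ of these slabs, then
$$f(S)\le CD^{-2}+CKM^{-1/4}D^{d-1}\le Cn^{-4}.$$

(i) For each such $S$, and each $\tilde g$ in the $n^{-4}$-net of Lemma A.1(i), take the set of densities
$$\Big\{p:\int_{S^c}|p-\tilde g|\le3n^{-4}\Big\}.$$
There are at most $n^{CK}$ sets, and each is closed under mixtures. Given a mixture, choose $S$ using the irregular atoms among its first $K$, and choose $\tilde g$ to approximate the regular terms among them. The approximation error, the irregular terms and the terms beyond $K$ each contribute at most $n^{-4}$ on $S^c$. Thus the sets form a cover. For $p,p'$ in the same set, Cauchy–Schwarz gives
$$|\rho(f,p)-\rho(f,p')|\le\sqrt{f(S)}+\Big(\int_{S^c}|p-p'|\Big)^{1/2}\le Cn^{-2}.$$

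(ii) Let $g_{\rm irr}$ be the sum of the irregular terms of $g$, and let $g'$ be the new mixture. Since $g\le g'+g_{\rm irr}$, the same choice of $S$ gives
$$\rho(f,g)-\rho(f,g')\le\rho(f,g_{\rm irr})\le\sqrt{f(S)}+\sqrt{g_{\rm irr}(S^c)}\le Cn^{-2}.\qquad∎$$

The next comparison is of a standard type (Wong & Shen, 1995).

**Lemma A.3 (Hellinger distance bounds KL-divergence).** *For densities $f$ and $g>0$, and $\Lambda\ge0$,*
$$\mathbf d_{\rm KL}(f\|g)\le(9+4\Lambda)h^2(f,g)+\int f\,(\ln(f/g)-\Lambda)_+.$$

*Proof.* Put $r=f/g$. It suffices to bound the integral of $f\min(\ln r,\Lambda)-f+g$. Where $r\le4$, this expression is at most $g(r-1)^2\le9(\sqrt f-\sqrt g)^2$. Where $r>4$, it is at most $\Lambda f\le4\Lambda(\sqrt f-\sqrt g)^2$. ∎

### Proof of Theorem 4.3

**Upper bound.** Choose a mixture whose objective in Definition 4.2 is at most $2R_n$. Replace its irregular atoms by $\theta_*$, and append one more copy of $\theta_*$. Mix its weight vector with the uniform vector, giving the latter weight $1/n$. Call the result $g=\sum_{j=1}^Kv_j\phi_{\vartheta_j}$.

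Since $\operatorname{cost}(\theta_*)\le1$, the rate of $g$ is at most $CR_n$. Also $K\le Cn$, so $v_j\ge n^{-3}$. The change of weights increases $h^2$ by at most $2/n$, so Lemma A.2(ii) gives $nh^2(f,g)\le CR_n$. Finally, $g\ge n^{-3}\phi_{\theta_*}$ implies
$$\ln\frac{f(x)}{g(x)}\le C\ln n+\frac{|x|^2}{2n}.$$
By Lemma A.3, $n\,\mathbf d_{\rm KL}(f\|g)\le CR_n\ln n$. We now choose the sets in Lemma 4.1.

*Weights.* Let $W$ require $(1-2/n)v_j\le w_j\le(1-1/n)v_j$ for $j\le K$. With $r_j=1-\sum_{i\le j}w_i$, the density of $(w_1,\ldots,w_K)$ is
$$\alpha^Kr_K^{\alpha-1}\Big/\prod_{j<K}r_j.$$
On this box the density is at least $\alpha^Kn^{-\alpha}$, and the box has volume at least $n^{-4K}$. Hence $\Pi(w\in W)\ge n^{-CK}$.

*Atoms.* For $\vartheta_j=(\mu,\Sigma)$, let $U_j$ consist of all $\theta'=(\mu',\Sigma')$ with
$$|\mu'-\mu|\le\frac1{nM},\qquad(1+1/n)\Sigma\preceq\Sigma'\preceq(1+2/n)\Sigma.$$
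The inequality $(y+z)^2\le(1+1/n)(y^2+nz^2)$ gives, for every $x$,
$$(x-\mu')^\top\Sigma'^{-1}(x-\mu')\le(x-\mu)^\top\Sigma^{-1}(x-\mu)+1/n.$$
It follows that $\phi_{\theta'}\ge e^{-(d+1)/n}\phi_{\vartheta_j}$. We may therefore take $\zeta=(1-2/n)e^{-(d+1)/n}$, for which $n\ln(1/\zeta)\le C$.

On $U_j$ we also have $\operatorname{cost}(\theta')\le2\operatorname{cost}(\vartheta_j)+2$. In the conjugate case this uses the last display at $x=0$. Because $\vartheta_j$ is regular, $U_j$ has volume at least $n^{-C}$, and $\det\Sigma'\le n^C$ on it. By (3),
$$G_\psi(U_j)\ge n^{-C}\psi_1^{\nu d/2}\psi_2^{d/2}\exp\big(-\max(\psi_1,\psi_2)(1+\operatorname{cost}(\vartheta_j))\big).\tag{6}$$

*Meta parameters.* For the fixed prior, take $\Psi=\{\psi\}$. By (6), the intra-task term is at most $CK\ln n+C\sum_j\operatorname{cost}(\vartheta_j)$.

For the hierarchical prior, take $\Psi=[M^{-4},2M^{-4}]^2$, which has prior probability at least $n^{-C}$. Regular atoms satisfy $1+\operatorname{cost}(\vartheta_j)\le M^4$. By (6), the intra-task term is at most $CK\ln n$.

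In both cases, Lemma 4.1 gives $n\mathcal L_n\le CR_n\ln n$.

**Lower bound.** For every $K$, we have $\mathbb Er_K^{2\alpha}=3^{-K}$ under the prior. Hence
$$\Pi(r_K>n^{-4})\le n^{8\alpha}e^{-K}.\tag{7}$$
Set $K=\lfloor c_0R_n/\ln n\rfloor$ for a small constant $c_0$. The claim is trivial if $K=0$. Otherwise let $E$ be the event $r_K\le n^{-4}$. For the bound with $R_n^{\rm fix}$, also require $\sum_{j\le K}\operatorname{cost}(\theta_j)\le R_n/4$. By (4), this requirement fails with probability at most $C^Ke^{-aR_n/4}\le e^{-K}$. Thus $\Pi(E^c)\le2n^{8\alpha}e^{-K}$.

On $E$, let $g$ be the normalized sum of the first $K$ terms of $p$. Its rate is at most $R_n/2$, so Definition 4.2 forces $nh^2(f,g)\ge R_n/2$. Since $\|p-g\|_1\le2n^{-4}$, we obtain $nh^2(f,p)\ge R_n/2-1$.

Keep the sets of Lemma A.2(i) that contain some such $p$. All their members satisfy $nh^2(f,\cdot)\ge R_n/2-2$. For small $c_0$, Lemma 3.1 yields
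$$n\mathcal L_n\ge-2\ln\left(n^{CK}e^{1-R_n/4}+\sqrt{2n^{8\alpha}e^{-K}}\right)\ge K-C\ln n.$$
For $R_n^{\rm meta}$, this argument makes no assumption on the atoms, which proves the theorem's last statement.

**Posterior contraction.** Let $T_n=R_n\ln^2n$ and $K=\lceil3T_n\rceil\le n^2$. The upper bound gives $T_n/(1+n\mathcal L_n)\to\infty$. By (7), $\Pi(r_K>n^{-4})\le e^{-2T_n}$.

Let $E_n=\{r_K\le n^{-4},\ nh^2(f,p)>C_1T_n\ln n\}$. For a large constant $C_1$, Lemmas A.2(i) and 3.1 give
$$\mathbb E\sqrt{Z_n(E_n)}\le n^{CK}e^{-(C_1T_n\ln n-1)/2}\le e^{-T_n}.$$
Apply Lemma 3.2 to both events. ∎

## B Smooth Densities

### B.1 Approximation

**Lemma B.1 (wide Gaussians).** *Let $0<s\le1$ and $0<\eta\le1/2$, and let $Q$ be a cube of side $D\ge1$. There is a linear space $\mathcal V$ of functions on $Q$ with*
$$\dim\mathcal V\le C(D/s)^d\ln^d\frac1{s\eta}$$
*that approximates every $\phi_\theta$ with $\Sigma\succeq s^2I$ to within $\eta$, uniformly on $Q$. Moreover, any probability mixture over a compact set of such atoms is within $2\eta$ on $Q$ of a mixture of $\dim\mathcal V+1$ atoms from that set.*

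*Proof.* For a unit vector $v$, Fourier inversion gives
$$|\partial_v^k\phi_\theta|\le(2\pi)^{-d}\int|v^\top\xi|^ke^{-s^2|\xi|^2/2}\,d\xi\le s^{-d-k}k!.$$
Split $Q$ into at most $C(D/s)^d$ cubes of diameter at most $s$. On each, take the Taylor polynomial of degree $k-1$ at the center. Its error is at most $s^{-d}2^{-k}$. Choose $k=\lceil\log_2(s^{-d}/\eta)\rceil$, and let $\mathcal V$ be the resulting space of piecewise polynomials.

The Taylor approximation depends continuously on $\theta$. By Carathéodory's theorem, its average under the mixing measure equals its average under a probability measure on $\dim\mathcal V+1$ of the atoms. ∎

**Lemma B.2 (distortion upper bound).** *For $f\in\mathcal F_\beta$ and small $\tau$, there is a mixture $g$ with $h^2(f,g)\le C\tau^{2\beta}$. It has at most $C\tau^{-d}\ln^{2d}(1/\tau)$ components, each of cost at most $C\tau^{-2}\ln^2(1/\tau)$.*

*Proof.* Write $f=\phi u$, and let $J$ denote convolution with $\mathcal N(0,\tau^2I)$. Fix an integer $m>\beta/2$ and put
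$$u_\tau=\sum_{i=0}^{m-1}(1-J)^iu,\qquad\text{so that}\qquad Ju_\tau=u-(1-J)^mu.$$
The operator $(1-J)^m$ is convolution with a signed measure whose Fourier transform is $(1-e^{-\tau^2|\xi|^2/2})^m$. Its moments of order below $2m$ vanish, and its absolute moment of order $\beta$ is at most $C\tau^\beta$. Taylor's theorem gives $\|Ju_\tau-u\|_\infty\le C\tau^\beta$. Also $\|u_\tau-u\|_\infty\le C\tau^{\min(\beta,1)}$, so $0\le u_\tau\le C$ for small $\tau$.

Let $f_\tau=\phi\,Ju_\tau$. Since $u\ge1/B$,
$$h^2(f,f_\tau)\le\int(f-f_\tau)^2/f\le C\tau^{2\beta}.$$
With $s^2=\tau^2/(1+\tau^2)$, the product formula for Gaussians gives
$$f_\tau=\int u_\tau(z)\,\phi_{(0,(1+\tau^2)I)}(z)\,\phi_{(z/(1+\tau^2),\,s^2I)}\,dz.$$

Restrict this integral to $|z|\le D=\ln(1/\tau)$. For small $\tau$ this loses mass at most $\tau^{2\beta}$, and every remaining atom has mass at most $\tau^{2\beta}$ outside $Q=[-2D,2D]^d$. Apply Lemma B.1 on $Q$ with $\eta=\tau^{2\beta}(4D)^{-d}$, keeping the total weight unchanged. We obtain a nonnegative combination $g_0$ with the stated number and cost of components, and $\|g_0-f_\tau\|_1\le C\tau^{2\beta}$.

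Thus $h(f,g_0)\le C\tau^\beta$. Normalizing $g_0$ at most doubles this distance, because $\big|\|\sqrt{g_0}\|_2-1\big|\le h(f,g_0)$. ∎

### B.2 Lower Bound

In this subsection, $s$ is a small number of the form $2^{-i}$, and
$$\eta=s^{\beta+1},\qquad\Delta(s)=s^\beta/\ln^{3\beta+3}(1/s).$$
We write $\|\cdot\|_Q$ for the $L^1$ norm on $Q=[0,1]^d$. An atom is *narrow* if $\lambda_{\min}(\Sigma)<s^2$.

For an integer $A\ge2$, let $\mathcal G_s(A)$ consist of the countable Gaussian mixtures of total weight at most one in which every atom satisfies $\Sigma\succeq s^AI$ and at most $s^{-d}$ atoms are narrow. We show that the prior rarely strays from this class, and that the class has too little entropy to approximate a typical smooth density.

**Lemma B.3 (narrow atoms are rare).** *For a prior with scale exponent $\kappa$, let $A=\lceil2(d+\kappa)/\kappa\rceil$. There is an event $E_s$ with $\Pi(E_s^c)\le\exp(-cs^{-d-\kappa})$ on which $p$ is within $\eta$ of $\mathcal G_s(A)$ in $L^1$.*

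*Proof.* Condition on the weights. Put $r=s^{-d-\kappa}$ and $\pi_s=C\exp(-as^{-\kappa})$. Call an atom *heavy* if its weight is at least $\eta/r$, and *light* otherwise. There are at most $r/\eta$ heavy atoms. For small $s$, we have $(r/\eta)\pi_s\le\exp(-as^{-\kappa}/2)$. We bound three events using (5).

First, by a union bound over subsets, more than $s^{-d}$ heavy atoms are narrow with probability at most
$$\big((r/\eta)\pi_s\big)^{s^{-d}}\le e^{-ar/2}.$$

Second, some heavy atom has $\lambda_{\min}(\Sigma)<s^A$ with probability at most $C(r/\eta)e^{-ar}$.

Third, let $Y$ be the total weight of the light narrow atoms. Independence and the inequality $e^x-1\le2x$ on $[0,1]$ give
$$\mathbb E\big[e^{rY/\eta}\,\big|\,w\big]\le e^{2(r/\eta)\pi_s}\le e.$$
Hence $Y>\eta$ with probability at most $e^{1-r}$.

Outside these three events, deleting the light narrow atoms leaves a member of $\mathcal G_s(A)$ within $\eta$ of $p$. ∎

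**Lemma B.4 (entropy bound).** *For fixed $A$, the class $\mathcal G_s(A)$ has an $\eta$-net in $\|\cdot\|_Q$ of size $N_s$, where*
$$\ln N_s\le C_As^{-d}\ln^{d+1}(1/s).$$

*Proof.* The sum of the terms that are not narrow is bounded by $s^{-d}$. By Lemma B.1, it is uniformly within $\eta/4$ on $Q$ of the sup-norm ball of radius $2s^{-d}$ in a space of dimension at most $Cs^{-d}\ln^d(1/s)$. By volume comparison, that ball has an $\eta/4$-net with the claimed logarithmic size.

For the narrow terms, put $M=\max(s^{-A},(4/\eta)^4)$. All atoms satisfy $\Sigma\succeq M^{-1}I$. By Lemma A.1(ii), those outside $\Theta(M)$ contribute total mass at most $\eta/4$ to $Q$. By Lemma A.1(i), the possible sums of the remaining narrow terms have an $\eta/4$-net of logarithmic size at most $C_As^{-d}\ln(1/s)$. Take sums of elements of the two nets. ∎

**Lemma B.5 (distortion lower bound).** *There is an $f\in\mathcal F_\beta$ such that, for every $A$ and all sufficiently small $s$,*
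$$\inf_{g\in\mathcal G_s(A)}\|f-g\|_Q\ge\Delta(s).$$

*Proof.* Let $\chi\ne0$ be smooth, compactly supported in $(0,1)^d$, and of integral zero. For independent uniform signs $\omega_{jk}$, define
$$f_\omega(x)=\phi(x)+a_0\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_{k\in\{0,\ldots,2^j-1\}^d}\omega_{jk}\,\chi(2^jx-k).$$
The bumps at level $j$ have disjoint supports, so that level has $C^\beta$ norm at most $Ca_0j^{-2}$. The function $1/\phi$ is smooth on $Q$. Hence, for small $a_0>0$, every $f_\omega$ belongs to $\mathcal F_\beta$.

Fix a function $g$ and a level $j$, and condition on the signs at all other levels. Put $m=2^{jd}$ and $\delta_j=a_0\|\chi\|_1j^{-2}2^{-j\beta}$. On each of the $m$ dyadic cubes, the two choices of sign differ by $2\delta_j/m$ in $L^1$. At least one of them is therefore at distance at least $\delta_j/m$ from $g$ on that cube. By Hoeffding's inequality,
$$\Pr\big(\|f_\omega-g\|_Q\le\delta_j/4\big)\le e^{-m/8}.$$

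Choose the least $j$ with $2^j\ge s^{-1}\ln^3(1/s)$. Then $m\ge s^{-d}\ln^{3d}(1/s)$, so $N_se^{-m/8}$ is summable over $s=2^{-i}$. By Borel–Cantelli, almost surely and for all small $s$, the distance from $f_\omega$ to $\mathcal G_s(A)$ is at least
$$\delta_j/4-\eta\ \ge\ cs^\beta/\ln^{3\beta+2}(1/s)-s^{\beta+1}\ \ge\ \Delta(s).$$
There are countably many $A$, so almost every $f_\omega$ works for all of them. ∎

### Proof of Theorem 4.5

Take $f$ from Lemma B.5, and $A$ and $E_s$ from Lemma B.3. Discard any point of the net in Lemma B.4 that is farther than $\eta$ from $\mathcal G_s(A)$. Around each remaining point, take the set of densities within $2\eta$ in $\|\cdot\|_Q$. These sets are closed under mixtures, and on $E_s$ their union contains $p$.

Every member of these sets is at $L^1$ distance at least $\Delta(s)-3\eta\ge\Delta(s)/2$ from $f$. It therefore has $h^2(f,\cdot)\ge\Delta(s)^2/16$. By Lemma 3.1,
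$$n\mathcal L_n\ge-2\ln\left(N_se^{-n\Delta(s)^2/32}+e^{-cs^{-d-\kappa}}\right).$$
Choose $s$ within a factor of two of $n^{-1/(2\beta+d+\kappa)}$. Then
$$s^{-d-\kappa}\asymp n\epsilon_n^2,\qquad n\Delta(s)^2\asymp\frac{n\epsilon_n^2}{\ln^{6\beta+6}n}.$$
Since $\kappa>0$, Lemma B.4 gives $\ln N_s=o(n\Delta(s)^2)$. Hence $\mathcal L_n\ge c\,\epsilon_n^2/\ln^{6\beta+6}n$ for all large $n$.

Now suppose that $\mathcal L_n\le\epsilon_n^2\ln^{C_1}n$ for large $n$. Choose $s$ so that $s^{-d-\kappa}\asymp n\epsilon_n^2\ln^{C_1+1}n$. Lemmas B.3 and 3.2 give $\Pi(E_s^c|H_n)\to0$ in probability. On $E_s$,
$$\|p-f\|_1\ge\Delta(s)-\eta>\epsilon_n/\ln^Cn$$
for a large enough $C$. ∎

## C A Density with an Edge

*Proof of Theorem 4.7.* By Theorem 4.3, it suffices to show that $R_n^{\rm fix}(f)=\tilde\Theta(n^{2/3})$ and $R_n^{\rm meta}(f)=\tilde O(1)$. Put $L=100\ln n$.

**Upper bounds.** For $1/n\le s\le1$, let
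$$k(x)=\int_s^n\phi_{(z,z^2/L)}(x)\,dz,\qquad b=\int_{1/2}^2\phi_{(1,1/L)}(y)\,\frac{dy}y\ge\frac14.$$
When $x/z\notin[1/2,2]$, the first integrand is at most $\sqrt L\,e^{-L/8}/z$. These $z$ contribute at most $1/n$ to $k(x)$. By the substitution $y=x/z$, the remaining contribution is at most $b$. It equals $b$ for $2s\le x\le n/2$ and vanishes for $x\le0$. Thus $\|2\phi k/b-f\|_1\le Cs$.

Split $[s,n]$ into $O(\ln n)$ intervals, each contained in some $[z_0,2z_0]$. After rescaling by $z_0$, the atoms from one interval have means in $[1,2]$ and variances in $[1/L,4/L]$. Each has mass at most $2e^{-L/2}$ outside $[-4,4]$. Lemma B.1 with $\eta=n^{-3}$ replaces their normalized mixture by $\tilde O(1)$ of them, with $L^1$ error at most $n^{-2}$. Since $k$ has mass at most $n$, the total error is at most $1/n$.

Multiplying $\phi_{(z,z^2/L)}$ by $\phi$ gives a multiple of a Gaussian with precision $1+L/z^2$ and mean $z/(1+z^2/L)$. This atom has $q(\theta)\le L$ in both the conjugate and independent cases. After normalization, we have a mixture of $\tilde O(1)$ atoms, each of cost at most $CL/s^2$, with $h^2(f,\cdot)\le Cs$. Therefore
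$$R_n^{\rm fix}(f)=\tilde O(s^{-2}+ns),\qquad R_n^{\rm meta}(f)=\tilde O(1+ns).$$
Take $s=n^{-1/3}$ in the first bound and $s=1/n$ in the second.

**Lower bound.** It suffices to consider mixtures $g$ whose rate $r$ in $R_n^{\rm fix}$ is at most $n$. Every variance $\sigma^2$ in $g$ is then at least $1/r$. Put $\ell=(rL)^{-1/2}$.

If $|x-\mu|\le\sigma\sqrt L$, then $\phi_\theta(x-\ell)\ge e^{-2}\phi_\theta(x)$. Otherwise $\phi_\theta(x)\le\sqrt r\,e^{-L/2}\le1/n$. Summing over atoms and integrating gives
$$g([-\ell,0])\ge e^{-2}\big(g([0,\ell])-\ell/n\big).$$
Hence either $g([0,\ell])\le\ell/4$ or $g([-\ell,0])\ge c\ell$. On the other hand, $f([0,\ell])\ge\ell/2$ and $f([-\ell,0])=0$. Since $h^2(f,g)\ge(\sqrt{f(S)}-\sqrt{g(S)})^2$ for every $S$, both cases give $h^2(f,g)\ge c\ell$. Thus
$$r+nh^2(f,g)\ge r+\frac{cn}{\sqrt{rL}}\ge cn^{2/3}L^{-1/3}.\qquad∎$$
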